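# Federated Learning Under Heterogeneity Measured Near Stationary Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex federated learning with $M$ clients and initial gap $\Delta$. SABER finds an $\varepsilon$-stationary point with $\mathcal O(M+\sqrt M\,\delta_{\max}\Delta\varepsilon^{-2})$ client contacts, where $\delta_{\max}$ bounds the Hessian heterogeneity at every point and in every direction. We show that a smaller quantity governs communication. Let $\delta(G)$ measure heterogeneity only between points with gradient norm at most $G$, and only beyond a tolerance proportional to $G$. Our method, LADDER, replaces $\delta_{\max}$ by a constant $\delta_\varepsilon\le\delta_{\max}/3$, at the price of a logarithm in the additive term. When $\delta(G)$ grows at most like a power below two, $\delta_\varepsilon$ is of order $\delta(2\varepsilon)$. It can be small even when $\delta_{\max}=\infty$. We also show that the optimal leading term is $\sqrt M\Delta\sup_{G\ge2\varepsilon}\delta(G)/G^2$. This holds up to constants under such growth, and up to the square root of a logarithm in general.

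## 1 Introduction

Local training saves communication in federated learning when one client's loss is a useful model of the global loss. We ask where the two losses must agree for the saving to be possible. The problem is

$$\min_{w\in\mathbb R^d} f(w)=\frac1M\sum_{m=1}^M f_m(w),$$

with continuously differentiable $f_m$ and $f_*=\inf f>-\infty$. Write

$$h_m=f_m-f,\qquad \Delta=f(w_0)-f_*,\qquad G_0=\|\nabla f(w_0)\|.$$

We seek a point with $\|\nabla f(w)\|\le\varepsilon$. A *contact* is an exchange of $\mathcal O(1)$ vectors between the server and one client.

The SABER paper (Anonymous) assumes that every $\nabla h_m$ is $\delta_{\max}$-Lipschitz on $\mathbb R^d$. Its main theorem gives $\mathcal O(M+\sqrt M\delta_{\max}\Delta\varepsilon^{-2})$ expected contacts. This constant can be pessimistic for two reasons. It includes regions with large gradients, where a rough estimate already gives descent. It also includes stiff directions: a one percent disagreement about a curvature $L$ forces $\delta_{\max}\ge L/100$.

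We instead measure heterogeneity on the sets

$$\mathcal V_G=\{w:\ f(w)\le f(w_0),\ \|\nabla f(w)\|\le G\},$$

which may be thin, non-convex and disconnected.

**Assumption 1.** *There are a positive nondecreasing function $\delta(\cdot)$, called the profile, and a constant $\kappa>0$ such that, for all $G>0$ and $x,y\in\mathcal V_G$,*

$$\|\nabla h_1(x)-\nabla h_1(y)\|\le\delta(G)\|x-y\|+\frac G{32},\tag{1}$$

$$\Big(\frac1M\sum_{m=1}^M\|\nabla h_m(x)-\nabla h_m(y)\|^2\Big)^{1/2}\le\kappa\Big(\delta(G)\|x-y\|+\frac G{32}\Big).\tag{2}$$

Client 1 is the *delegate* and performs the local training. We say the assumption holds *uniformly* if every client satisfies (1). Then $\kappa=1$ is valid and any client can be the delegate. Define

$$s_j=\sup_{G\ge2^{j+1}\varepsilon}\frac{\delta(G)}{G^2},\qquad S=\sum_{j\ge0}s_j,\qquad\delta_\varepsilon=\varepsilon^2S.$$

SABER's assumption implies ours uniformly, with $\delta(G)\equiv\delta_{\max}$ and $\delta_\varepsilon=\delta_{\max}/3$. A constant profile $\delta$ also follows from the weaker condition

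$$\|\nabla h_m(x)-\nabla h_m(y)\|\le\delta\|x-y\|+\tfrac1{64}\|\nabla f(x)-\nabla f(y)\|,\tag{3}$$

which tolerates a small relative disagreement about arbitrarily large curvature.

**Table 1:** Leading terms in the number of contacts. Here $\delta_1$ and $\delta_{\rm ms}$ are the global Lipschitz constants of $\nabla h_1$ and of $(\nabla h_m)_m$ in mean square.

| Algorithm | Heterogeneity measured on | Leading term | Reference |
|---|---|---|---|
| SABER | $\mathbb R^d$ | $\sqrt M\delta_{\max}\Delta/\varepsilon^2$ | Anonymous |
| I-CGM-RG | $\mathbb R^d$ | $(\delta_1+\sqrt M\delta_{\rm ms})\Delta/\varepsilon^2$ | Jiang et al. (2025) |
| LADDER | $\mathcal V_G$, with tolerance | $(1+\kappa\sqrt M)\delta_\varepsilon\Delta/\varepsilon^2$ | **Theorem 1** |
| Lower bound ($\kappa=1$) | $\mathcal V_G$, with tolerance | $\sqrt M s_0\Delta$ | **Theorem 4** |

Taking $\delta(G)\equiv\delta_1$ and $\kappa=\delta_{\rm ms}/\delta_1$ shows that the third row also contains the second.

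The paper makes four contributions:

- We give a method whose leading term is never of larger order than the earlier ones, and can be smaller by an unbounded factor. It needs no smoothness constant and certifies its output.
- We extend the guarantee to Polyak-Łojasiewicz (PŁ) objectives and to bounded cohorts.
- We prove a lower bound for every profile. In the uniform case, communication can be bounded independently of smoothness exactly when $s_0<\infty$.
- We show that SABER itself can fail under Assumption 1.

## 2 Related Work

**Methods under second-order heterogeneity.** Bias-corrected local objectives go back to DANE (Shamir et al., 2014). SABER combines them with recursive gradient estimation (Nguyen et al., 2017; Fang et al., 2018; Li et al., 2021). Karagulyan et al. (2024) avoid full synchronization under bounded gradient variance, and Tovmasyan et al. (2026) give sharp rates for SCAFFOLD. The best finite-sum guarantee we know in this setting is that of Jiang et al. (2025), from whom we take the split into delegate and mean-square conditions. Their SAGA variant also avoids periodic synchronization, which ours does not. These analyses use global heterogeneity constants.

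**Relative and gradient-dependent conditions.** A tolerance proportional to $\|\nabla f\|$ appears in the first-order dissimilarity condition of Karimireddy et al. (2020). Condition (3) is a nonlinear form of Kato's (1966) relative boundedness. Hendrikx et al. (2020) exploit multiplicative Hessian similarity for convex problems.

Gradient-dependent *smoothness* was introduced by Zhang et al. (2020). It has been studied with variance reduction (Reisizadeh et al., 2023) and with local steps (Demidovich et al., 2024). Li et al. (2023) identified quadratic growth as a threshold for gradient descent. Those conditions restrict the curvature of the objective, whereas ours restricts only differences between clients.

**Techniques.** Zhou et al. (2018) keep several reference points, indexed by time scale. Ours are indexed by gradient size. Accepting or rejecting a step that succeeds with constant probability follows Cartis & Scheinberg (2018).

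Peng et al. (2026) proved that $\sqrt M$ is necessary for individually smooth finite sums. Our lower bound adapts their dense weak hiding, including its gates and radial map, which build on Carmon et al. (2020). As in Arjevani et al. (2023), we confine the heterogeneity to the active link of the chain.

## 3 A new method

**SABER** keeps one anchor $a$ and one estimate $v\approx\nabla f(a)$. A client minimizes a regularized objective whose unregularized gradient is $v+\nabla f_m(x)-\nabla f_m(a)$. Assumption 1 creates two difficulties for this scheme. The minimizer may lie beyond a region where the client's model is inaccurate. Also, an anchor with a large gradient introduces a large error, which persists after the gradient becomes small.

**LADDER** follows a descent path and keeps one pair $(a_i,v_i)$ for each dyadic gradient level $\lambda_i$. When the gradient grows, the delegate creates the next pair without communication. When it falls, the delegate discards that pair and returns to the one below. Errors made at high levels therefore never enter lower levels.

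The parameters are

$$Z=\frac{M}{2+16\kappa\sqrt M},\qquad B=256\kappa^2Z,\qquad\Theta=\frac{Z}{2^{13}S}.$$

Progress is measured by

$$\Phi(w)=\frac{f(w)}\Theta+\log_2\|\nabla f(w)\|,\qquad\text{with }\log_20=-\infty.$$

**Algorithm 1** LADDER, one epoch

1. **Input:** a point $w$ and its exact gradient.
2. Set $\lambda_j=2^j\|\nabla f(w)\|$ for $j\ge-1$, and $r_j=1/(512s_j\lambda_j)$ for $j\ge0$.
3. Set $x=w$, $i=0$, $D=0$ and $(a_0,v_0)=(w,\nabla f(w))$.
4. **While** $i\ge0$ and $D<(i+1)\Theta$, compute
$$u=v_i+\nabla f_1(x)-\nabla f_1(a_i),\qquad z=\|x-a_i\|/r_i,$$
and perform the first applicable operation:
   - **Refresh**, if $z>1$. Draw $b=\lceil Bz\rceil$ independent uniform clients $m_l$. Add $\frac1b\sum_l(\nabla f_{m_l}(x)-\nabla f_{m_l}(a_i))$ to $v_i$, then set $a_i=x$.
   - **Up**, if $\|u\|>\lambda_i$. Set $(a_{i+1},v_{i+1})=(x,u)$ and increase $i$ by one.
   - **Down**, if $\|u\|<\lambda_i/2$. Decrease $i$ by one.
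   - **Move**, otherwise. With $t$ from Section 3.1, set $x\leftarrow x-tu/\|u\|$ and $D\leftarrow D+t\lambda_i/4$.
5. **Return** $x$.

**Algorithm 2** LADDER, full version

1. Set $w=w_0$ and collect $f(w)$ and $\nabla f(w)$ from the clients.
2. **While** $\|\nabla f(w)\|>\varepsilon$:
   - Run Algorithm 1 from $w$ to get $x$. Collect $f(x)$ and $\nabla f(x)$.
   - If $f(x)\le f(w)$ and $\Phi(x)\le\Phi(w)-\frac12$, accept the epoch and set $w=x$.
3. **Return** $w$.

The delegate stores the pairs during an epoch and communicates only at refreshes and at the epoch's ends. All other clients are stateless.

### 3.1 Taking the local steps

A move uses the largest

$$t\le\min\{r_i,\ 4((i+1)\Theta-D)/\lambda_i\}\tag{4}$$

such that $\|\nabla f_1(y)-\nabla f_1(x)\|\le\lambda_i/16$ for every $y$ on the step. This involves only the delegate's loss.

If $f_1$ is $L$-smooth, one may instead use the smaller of $\lambda_i/(16L)$ and the bound in (4). An epoch then makes $\mathcal O(1+(L+\delta_\varepsilon)\Theta/\varepsilon^2)$ moves. All results hold for either rule.

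### 3.2 Convergence theory

The three lemmas below concern an epoch started at $w$ with $f(w)\le f(w_0)$ and $\|\nabla f(w)\|>\varepsilon$. They use Assumption 1 with $S<\infty$, and hold for any $Z>0$ with $B$ and $\Theta$ defined from it.

We first bound the cost. Call $z$ the *weight* of a refresh.

**Lemma 1.** *For every outcome of the sampling, the epoch terminates and its refreshes have total weight at most $Z$.*

Next we control the sampling error. A refresh at level $i$ is *regular* if $x,a_i\in\mathcal V_{2\lambda_i}$. Its normalized noise is

$$\xi=\frac1{b\lambda_i}\sum_{l=1}^b\big(\nabla h_{m_l}(x)-\nabla h_{m_l}(a_i)\big).$$

Let $Y^{(i)}_k$ be the sum of these noises over the regular level-$i$ refreshes among the first $k$ refreshes.

**Lemma 2.** *With probability at least $1/2$, we have $\|Y_k^{(i)}\|\le1/128$ for all $i$ and $k$.*

On this event, the method stays inside the sets where Assumption 1 applies.

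**Lemma 3.** *On the event of Lemma 2, after every operation,*

$$f(x)\le f(w)-D,\qquad\|\nabla f(x)\|\le\tfrac{11}8\lambda_i.\tag{5}$$

**Theorem 1.** *Let Assumption 1 hold with $\delta_\varepsilon<\infty$. Algorithm 2 almost surely returns a point with $\|\nabla f(w)\|\le\varepsilon$ and $f(w)\le f(w_0)$. Its expected number of contacts is*

$$\mathcal O\left(M\log\Big(2+\frac{G_0}\varepsilon\Big)+(1+\kappa\sqrt M)\frac{\delta_\varepsilon\Delta}{\varepsilon^2}\right).$$

*With probability at least $1-\nu$, the same bound holds after adding $\mathcal O(M\log(1/\nu))$.*

*Proof sketch.* An epoch costs $\mathcal O(M)$ contacts by Lemma 1. If it succeeds and ends at level $i$, then $\log_2\|\nabla f\|$ rises by at most $i+\frac12$, while $f/\Theta$ falls by at least $i+1$. Thus $\Phi$ falls by at least $\frac12$. Appendix A contains the full proofs. □

The additive term exceeds SABER's by a logarithmic factor. We do not know whether that factor is necessary under Assumption 1.

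### 3.3 Linear convergence under the PŁ condition

**Assumption 2.** *For some $\mu>0$ and all $w$, $\|\nabla f(w)\|^2\ge2\mu(f(w)-f_*)$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\delta_\varepsilon<\infty$ and $\varepsilon<G_0$. Run Algorithm 2 successively with accuracies $\varepsilon_k=2^{-k}G_0$, for $k=1,\dots,K=\lceil\log_2(G_0/\varepsilon)\rceil$. The output satisfies $f(w)-f_*\le\varepsilon^2/(2\mu)$, and the expected number of contacts is*

$$\mathcal O\Big(MK+\frac{1+\kappa\sqrt M}\mu\sum_{k=1}^K\delta_{\varepsilon_k}\Big).$$

Under (3), this is $\mathcal O((M+\sqrt M\delta/\mu)K)$, which is SABER's linear rate with $\delta$ in place of $\delta_{\max}$.

### 3.4 Partial participation

Suppose the server may contact at most $C\le M$ clients of its choice per round. Exact evaluations are then spread over several rounds.

**Theorem 3.** *In the setting of Theorem 1, take $Z=M/(2C+16\kappa\sqrt M)$. The expected number of rounds is*

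$$\mathcal O\left(\frac MC\log\Big(2+\frac{G_0}\varepsilon\Big)+\Big(1+\frac{\kappa\sqrt M}C\Big)\frac{\delta_\varepsilon\Delta}{\varepsilon^2}\right).$$

### 3.5 Optimality

For the lower bound we allow any randomized algorithm that pools all information it has seen. It is given $M$, $\Delta$, $\varepsilon$, the profile and a smoothness constant for the clients. In one contact it selects a client and makes up to $Q$ adaptive value and gradient queries at arbitrary points. The finite number $Q$ may depend on all these inputs, but not on the dimension.

**Theorem 4.** *Fix $M\ge16$, $\Delta,\varepsilon>0$ and a profile. Suppose an algorithm uses at most $N$ contacts and finds an $\varepsilon$-stationary point with probability at least $1/2$, on every smooth problem with gap at most $\Delta$ that satisfies Assumption 1 uniformly. Then*

$$N\ge c\,(M+\sqrt M s_0\Delta)$$

*for an absolute constant $c>0$. Moreover, if $1/32$ in Assumption 1 is replaced by a sufficiently large absolute constant, then for $M=16$ no finite $N$ suffices, whatever the profile.*

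Suppose $\delta(G)\le\delta(2\varepsilon)(G/(2\varepsilon))^q$ for all $G\ge2\varepsilon$ and some $q<2$. Then $s_0=\delta(2\varepsilon)/(4\varepsilon^2)$ and $S\le s_0/(1-2^{q-2})$. The leading terms of Theorems 1 and 4 therefore agree up to a constant depending on $q$. The next result covers all profiles, including exactly quadratic growth.

**Theorem 5.** *Let Assumption 1 hold uniformly with $s_0<\infty$, and let $\nu\in(0,1)$. With probability at least $1-\nu$, a variant of LADDER that is given $\Delta$ finds an $\varepsilon$-stationary point within*

$$\mathcal O\left(M\log\Big(2+\frac{G_0}\varepsilon\Big)+s_0\Delta\sqrt{M\log\frac{2+s_0\Delta}\nu}\right)$$

*contacts.*

## 4 Examples

### 4.1 Different task proportions

Split $w$ into disjoint blocks $w^{(j)}$ and let

$$f_m(w)=\sum_jc_{mj}\varphi_j(w^{(j)})+R_m(w).$$

Suppose the weights average to one over the clients, $|c_{mj}-1|\le1/64$, and each coupling term $R_m$ is $\rho$-smooth. Put $\varphi=\sum_j\varphi_j$. Then

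$$\|\nabla h_m(x)-\nabla h_m(y)\|\le\tfrac1{64}\|\nabla\varphi(x)-\nabla\varphi(y)\|+2\rho\|x-y\|.$$

Since $f-\varphi$ is $\rho$-smooth, (3) holds with $\delta=3\rho$. Hence $\delta_\varepsilon=\rho$, however stiff or non-convex the $\varphi_j$ are. For unequal weights, $\delta_{\max}$ and $\delta_{\rm ms}$ grow without bound with the curvature of the $\varphi_j$.

### 4.2 Multiplicative Hessian similarity

Suppose the clients are $C^2$ and, at every point,

$$0\preceq\nabla^2f+\rho I\preceq LI,\qquad\pm\nabla^2h_m\preceq\alpha(\nabla^2f+\rho I).$$

Here $\delta_{\max}$ can be as large as $\alpha L$. Take $x,y\in\mathcal V_G$ and put $p=x-y$. Let $\bar H$ and $\bar E$ be the averages of $\nabla^2f+\rho I$ and $\nabla^2h_m$ over the segment. From $\pm\bar E\preceq\alpha\bar H$ we get

$$\|\bar Ep\|^2\le\alpha^2L\langle\bar Hp,p\rangle\le\alpha^2L(2G\|p\|+\rho\|p\|^2).$$

Also, $\sqrt{2\alpha^2LG\|p\|}\le G/32+16\alpha^2L\|p\|$. So Assumption 1 holds uniformly with

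$$\delta(G)\equiv16\alpha^2L+\alpha\sqrt{L\rho}.$$

For $\rho\le\alpha^2L$, the dependence on $\alpha$ improves from linear to quadratic.

One instance is least squares with a shared $\rho$-smooth non-convex penalty, arbitrary labels, and $n\gg d+\log M$ inputs per client drawn from one centered Gaussian. Covariance concentration (Vershynin, 2018) gives $\alpha=\mathcal O(\sqrt{(d+\log M)/n})$ with high probability.

### 4.3 Failure of SABER

Let $M=2$, $f(w)=\sin(\omega w)$ and $f_{1,2}=f\pm h$, where $h'(w)=\frac\omega{64}\cos^2(\omega w)$. Since $|h'|\le|f'|/64$, Assumption 1 holds uniformly for every profile, and $\Delta\le2$.

With $\tau=2\pi/\omega$, we have $f_m(w+\tau)=f_m(w)+\sigma_m\tau$, where $\sigma_m=\pm\omega/128$. Let $w^+$ exactly minimize a SABER subproblem

$$\phi(w)=f_m(w)+c(w-w_k)+\tfrac1{2\eta}(w-w_k)^2,$$

with any correction $c$. Using $\phi'(w^+)=0$,

$$0\le\phi(w^+\pm\tau)-\phi(w^+)=\pm\tau\big(\sigma_m-f_m'(w^+)\big)+\frac{\tau^2}{2\eta}.$$

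Thus every new iterate satisfies

$$|f'(w^+)|\ge\frac{64}{65}\Big(\frac\omega{128}-\frac\pi{\omega\eta}\Big).$$

For any stepsize $\eta$, this is arbitrarily large when $\omega$ is large. No stepsize chosen from the profile, $M$, $\Delta$ and $\varepsilon$ makes SABER converge on the whole class.

## 5 Conclusion

The leading communication cost of non-convex federated learning is set by heterogeneity between points of bounded gradient, discounted by the square of that bound. Small relative disagreements about stiff directions do not affect it. The optimal additive term and the largest admissible tolerance remain open. We have not optimized the constants or evaluated LADDER empirically.

# A Theory

In an epoch we have $2\lambda_i\ge2^{i+1}\varepsilon$, so $\delta(2\lambda_i)\le4s_i\lambda_i^2$. Consequently,

$$\delta(2\lambda_i)\,r_i\le\lambda_i/128.\tag{6}$$

## A.1 Proof of Lemma 1

Fix a finite initial part of the run. Let $D_j$ be the contribution to $D$ from moves at level $j$. These moves have total length $4D_j/\lambda_j$.

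By (4), $D\le(i+1)\Theta$ just after any move at a level at most $i$. Hence $\sum_{j\le i}D_j\le(i+1)\Theta$ for every $i$. For any nonnegative, nonincreasing, summable sequence $(c_j)$, summation by parts gives

$$\sum_jc_jD_j=\sum_i(c_i-c_{i+1})\sum_{j\le i}D_j\le\Theta\sum_jc_j.\tag{7}$$

**Total weight.** Consider a refresh at level $i$. Since $a_i$ was last set, the level has stayed at least $i$, because entering level $i$ from below resets $a_i$. The distance $\|x-a_i\|$ is at most the length travelled in that period. For fixed $i$, these periods are disjoint. Therefore

$$\sum_{\rm refreshes}z\le\sum_i\frac1{r_i}\sum_{j\ge i}\frac{4D_j}{\lambda_j}=2^{11}\sum_jD_j\sum_{i\le j}2^{i-j}s_i.\tag{8}$$

The inner sum is at most $c_j=\sum_{l\ge0}2^{-l}s_{\max(j-l,0)}$. This sequence is nonincreasing, and

$$\sum_jc_j=\sum_{l\ge0}2^{-l}(ls_0+S)\le4S.$$

By (7), the total weight is at most $2^{13}S\Theta=Z$. Each weight exceeds one, so there are at most $Z$ refreshes.

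**Termination.** Taking $c_j=4/\lambda_j$ in (7) bounds the path length by $8\Theta/\lambda_0$. On a compact neighborhood of the path, $\nabla f_1$ is bounded and uniformly continuous.

The shifts $v_i-\nabla f_1(a_i)$ take finitely many values, since Up copies a shift and only Refresh creates a new one. So $u$ is bounded, and hence so are the level and $D$.

By uniform continuity, there is $\tau>0$ such that steps of length at most $\tau$ change $\nabla f_1$ by at most $\lambda_0/16$. A move that attains the second bound in (4) ends the epoch. Every other move increases $D$ by at least $\min\{\tau\lambda_0/4,\,1/(2^{11}s_0)\}$. Thus there are finitely many moves.

Finally, Up is never immediately followed by Down, because $u$ is unchanged and its norm exceeds half the new level. So every consecutive run of Up and Down operations is finite.

Under the rule for $L$-smooth $f_1$, each move at level $j$, except possibly the last of the epoch, adds $\min\{\lambda_j^2/(64L),\,1/(2^{11}s_j)\}$ to $D$. Applying (7) with $c_j=64L/\lambda_j^2+2^{11}s_j$ gives the move count in Section 3.1. □

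## A.2 Proof of Lemma 2

The level, weight and regularity of a refresh are determined before its clients are drawn. Since $\sum_mh_m=0$, each $Y^{(i)}$ is a martingale. For a regular refresh, (2), (6) and $z>1$ give

$$\mathbb E[\|\xi\|^2\mid\text{past}]\le\frac{\kappa^2}b\Big(\frac z{128}+\frac1{16}\Big)^2\le\frac{81\kappa^2z}{128^2B}.$$

Apply Doob's maximal inequality to each $\|Y^{(i)}\|^2$ and sum over the levels. Each refresh belongs to one level, so Lemma 1 yields

$$\mathbb P\Big(\exists i,k:\ \|Y_k^{(i)}\|>\tfrac1{128}\Big)\le128^2\,\mathbb E\sum_{\rm regular}\|\xi\|^2\le\frac{81\kappa^2Z}B=\frac{81}{256}.\qquad\square$$

## A.3 Proof of Lemma 3

Write $e_j=v_j-\nabla f(a_j)$. We prove (5) by induction, together with two further statements:

1. All refreshes so far were regular.
2. For $0\le j\le i$, we have $a_j\in\mathcal V_{2\lambda_j}$ and $\|e_j\|\le\frac7{64}\lambda_j$. When this pair was created, its error was at most $\frac6{64}\lambda_j$.

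All three hold initially. Suppose they hold before an operation. By (5), $x\in\mathcal V_{2\lambda_i}$. For any $y\in\mathcal V_{2\lambda_i}$ with $\|y-a_i\|\le2r_i$, (1) and (6) give

$$\begin{aligned}\|v_i+\nabla f_1(y)-\nabla f_1(a_i)-\nabla f(y)\|&\le\|e_i\|+\|\nabla h_1(y)-\nabla h_1(a_i)\|\\&\le\tfrac{7+1+4}{64}\lambda_i=\tfrac3{16}\lambda_i.\end{aligned}\tag{9}$$

**Refresh.** Both points lie in $\mathcal V_{2\lambda_i}$, so the refresh is regular. The new error equals the error at creation plus $\lambda_i$ times a difference of two values of $Y^{(i)}$. Its norm is at most $(\frac6{64}+\frac1{64})\lambda_i$. The new anchor $x$ lies in $\mathcal V_{2\lambda_i}$.

In the other cases $z\le1$, so (9) applies at $y=x$.

**Up.** The new pair has error at most $\frac3{16}\lambda_i=\frac6{64}\lambda_{i+1}$. Its anchor lies in $\mathcal V_{2\lambda_{i+1}}$, and (5) persists.

**Down.** We have $\|\nabla f(x)\|\le(\frac12+\frac3{16})\lambda_i=\frac{11}8\lambda_{i-1}$. The lower pairs are unchanged.

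**Move.** Here $\lambda_i/2\le\|u\|\le\lambda_i$. Put $y_\tau=x-\tau u/\|u\|$ for $0\le\tau\le t$. These points are within $2r_i$ of $a_i$. Whenever $y_\tau\in\mathcal V_{2\lambda_i}$, the step rule and (9) give $\|\nabla f(y_\tau)-u\|\le\lambda_i/4$. Hence

$$\|\nabla f(y_\tau)\|\le\tfrac54\lambda_i,\qquad\frac{d}{d\tau}f(y_\tau)\le-\tfrac14\lambda_i.\tag{10}$$

Let $\tau_*\le t$ be maximal such that the segment up to $y_{\tau_*}$ lies in the closed set $\mathcal V_{2\lambda_i}$. If $\tau_*<t$, then (10) and continuity of $\nabla f$ keep the segment in this set slightly longer, a contradiction. So (10) holds along the whole move, and integrating it gives (5). □

## A.4 Proof of Theorem 1

We may assume $G_0>\varepsilon$. A refresh uses $b+1\le(B+2)z$ contacts, counting the delegate. Since $BZ\le M$ and $2Z\le M$, Lemma 1 bounds the cost of all refreshes in an epoch by $2M$. Including the opening contact and the final evaluation, an epoch costs at most $4M$.

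At the end of an epoch, $D\ge(i+1)\Theta$. This also holds when $i=-1$. On the event of Lemma 2, (5) gives $f(x)\le f(w)$ and

$$\Phi(x)-\Phi(w)\le-(i+1)+i+\log_2\tfrac{11}8<-\tfrac12.$$

So each epoch is accepted with conditional probability at least $1/2$.

Until the algorithm stops, $\Phi(w)>f_*/\Theta+\log_2\varepsilon$. The number of accepted epochs is therefore at most

$$K=1+2\Delta/\Theta+2\log_2(G_0/\varepsilon).$$

The expected number of epochs is at most $2K$. For an integer $n\ge4K$, comparison with a binomial variable and Hoeffding's inequality show that more than $n$ epochs occur with probability at most $e^{-n/8}$. Both claims now follow from

$$M\Delta/\Theta=2^{13}(2+16\kappa\sqrt M)S\Delta.\qquad\square$$

## A.5 Proofs of Theorems 2 and 3

For Theorem 2, function values do not increase between stages, so Assumption 1 remains valid. Stage $k$ starts with gradient norm at most $2\varepsilon_k$. By Assumption 2, its initial gap is at most $2\varepsilon_k^2/\mu$. Theorem 1 bounds its expected cost by $\mathcal O(M+(1+\kappa\sqrt M)\delta_{\varepsilon_k}/\mu)$. Sum over $k$ and apply Assumption 2 to the output.

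For Theorem 3, a refresh takes at most $\lceil Bz/C\rceil+1\le(B/C+2)z$ rounds. Now $BZ\le M$ and $2Z\le M/C$, so an epoch takes $\mathcal O(M/C)$ rounds. Multiply by the expected number of epochs from Section A.4, using the new value of $\Theta$. □

## A.6 Proof of Theorem 4

All instances start at $w_0=0$.

**The term $M$.** For independent uniform signs $\zeta_m$, take

$$f_m(w)=\frac{M\varepsilon^2}\Delta\|w\|^2-2\varepsilon M\zeta_mw^{(m)},\qquad w\in\mathbb R^M.$$

The gap is $\Delta$ and every $\nabla h_m$ is constant. An $\varepsilon$-stationary point determines every sign. With two clients uncontacted, the success probability is at most $1/4$. Hence $N\ge M-1$.

**The chain.** Let $x=(x_1,\dots,x_T)$ with $x_t\in\mathbb R^{d_0}$. Independently for each $t$, draw a uniformly random orthonormal family $o_{t,1},\dots,o_{t,M}$. Put $\theta_t=M^{-1/2}\sum_mo_{t,m}$, a unit vector.

Fix a nondecreasing $C^2$ function $\Gamma$ that equals $0$ on $(-\infty,\frac12]$, equals $1$ on $[\frac34,\infty)$, and has $\Gamma'\le8$. Define

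$$y_t=\frac{x_t}{\sqrt{1+\|x_t\|^2}},\qquad c_t=\langle\theta_t,y_t\rangle,\qquad g_0=1,\quad g_t=\Gamma(c_t),\qquad\Pi_i=\prod_{i<l\le T}(1-g_l).$$

With $\psi_t=\langle\theta_t/\sqrt M-o_{t,m},\,y_t\rangle$, set

$$F=-\sum_{t=1}^Tg_{t-1}(1+c_t)+\frac{\|x\|^2}{800},\qquad H_m=\sum_{i=0}^{T-1}g_i\Pi_i\psi_{i+1}.$$

Client $m$ holds $F+\sqrt MH_m$. We have $\sum_mH_m=0$ and $F(0)-\inf F\le2T$.

**Step 1: heterogeneity vanishes where the gradient is small.** If $c_T\ge3/4$, then $\nabla H_m=0$. Indeed, every term contains the factor $1-g_T$, which vanishes together with its gradient.

If $c_T<3/4$, we claim that $\|\nabla F\|\ge10^{-3}$. Take the first $t$ with $c_t<3/4$, so that $g_{t-1}=1$. Then

$$\nabla_{x_t}F=-a\nabla c_t+x_t/400\qquad\text{for some }a\in[1,17].$$

With $\gamma=(1+\|x_t\|^2)^{-1/2}$, differentiation gives

$$\langle\nabla c_t,\theta_t\rangle=\gamma(1-c_t^2)\ge\gamma^3,\qquad\langle\nabla c_t,x_t\rangle=\gamma^3\langle\theta_t,x_t\rangle.$$

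If $\gamma<1/10$, the component of $\nabla_{x_t}F$ along $x_t$ is at least $9/400-17/1000>10^{-3}$.

If $\gamma\ge1/10$, its component along $-\theta_t$ is at least $\gamma(1-c_t^2)-c_t/(400\gamma)$. This is at least $10^{-3}$ when $c_t\le0$, and at least $7/160-3/160$ when $0<c_t<3/4$. The claim follows.

**Step 2: derivative bounds.** We show that $\|\nabla H_m\|$ and $\|\nabla^2H_m\|$ are at most an absolute constant $C_1$.

The functions $g_t$ and $\psi_t$ depend only on $x_t$. They are bounded by one in absolute value, and their first two derivatives are $\mathcal O(1)$ in operator norm. Since $\Gamma\ge0$ has a bounded second derivative, $(\Gamma')^2\le2\|\Gamma''\|_\infty\Gamma$. Hence $\|\nabla g_t\|^2=\mathcal O(g_t)$.

For $i<l$, let $\Pi_{i,l}$ be $\Pi_i$ with the factor $1-g_l$ omitted. Consider independent trials with success probabilities $g_0,\dots,g_T$. The possible positions of the last success are disjoint events, and so are those of the last two successes. Therefore

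$$\sum_ig_i\Pi_i\le1,\qquad\sum_{i<l}g_ig_l\Pi_{i,l}\le1.\tag{11}$$

Regard $H_m$ as a polynomial in $(g,\psi)$, and put $\psi_{T+1}=0$. It is linear in $\psi$ and affine in each $g_i$, with

$$\partial_{g_i}H_m=\Pi_i\Big(\psi_{i+1}-\sum_{k<i}g_k\psi_{k+1}\prod_{k<j<i}(1-g_j)\Big).$$

The bracket has absolute value at most two and does not involve $g_l$ for $l\ge i$. Thus, for $i<l$,

$$|\partial_{g_i}H_m|\le2\Pi_i,\qquad|\partial_{g_i}\partial_{g_l}H_m|\le2\Pi_{i,l},\qquad\partial_{\psi_{i+1}}H_m=g_i\Pi_i.$$

The first inequality in (11) now bounds $\|\nabla H_m\|$. By the chain rule, the Hessian consists of the following parts, together with the transposes of the last two.

- The terms containing $\nabla^2g_i$ or $\nabla^2\psi_i$ form a block-diagonal matrix with bounded blocks.
- The terms $\Pi_i\nabla g_i\nabla\psi_{i+1}^\top$ occupy one block off-diagonal and are bounded.
- For $i<l$, there are rank-one blocks $(\partial_{g_i}\partial_{g_l}H_m)\nabla g_i\nabla g_l^\top$ and $-g_i\Pi_{i,l}\nabla g_l\nabla\psi_{i+1}^\top$. Each has squared Frobenius norm $\mathcal O(g_ig_l\Pi_{i,l})$. By (11), each of the two families forms a matrix of bounded Frobenius norm.

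This proves the bounds. The Hessian of $F$ is block tridiagonal with bounded blocks, so the clients have a smoothness constant independent of $d_0$.

**Step 3: each link needs many contacts.** Divide the first $T\lfloor M/16\rfloor$ contacts into $T$ equal phases. In phase $k$, answer queries using the functions obtained by replacing $g_k,\dots,g_T$ with zero.

For client $m$, the only remaining term that involves a family with index at least $k$ is

$$-g_{k-1}\big(1+\sqrt M\langle o_{k,m},y_k\rangle\big).$$

So a query in phase $k$ is determined by the algorithm's randomness, the earlier families, and at most $M/16$ revealed vectors of family $k$. Condition on these. The unrevealed vectors of family $k$ form a uniform orthonormal family in the orthogonal complement of the revealed ones, and the later families remain independent and uniform.

The revealed part of $\theta_k$ has norm at most $1/4$. The remaining part of $\theta_k$, and each later $\theta_t$, has norm at most one and a uniform direction in a space of dimension at least $d_0-M$.

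For a uniform unit vector $\theta\in\mathbb R^n$ and $\|y\|\le1$, the spherical cap bound gives $\mathbb P(\langle\theta,y\rangle\ge1/4)\le e^{-n/32}$. Hence, for each query in phase $k$ and each $t\ge k$,

$$\mathbb P(c_t\ge1/2)\le e^{-(d_0-M)/32}.$$

Treat the output as one more query in phase $T$. For large $d_0$, a union bound shows that none of these events occurs, with probability at least $3/4$. In that case the modified and true functions agree near every query, so the two runs coincide. The output then has $c_T<1/2$.

**Step 4: scaling.** Fix $G\ge2\varepsilon$ and set

$$A=1000G,\qquad\ell=\frac{C_1A\sqrt M}{\delta(G)},\qquad T=\Big\lfloor\frac\Delta{2A\ell}\Big\rfloor,\qquad f_m(w)=A\ell\,(F+\sqrt MH_m)(w/\ell).$$

Suppose $T\ge1$. The gap is at most $\Delta$. For $G'<G$, Step 1 shows that $\nabla h_m=0$ on $\mathcal V_{G'}$. For $G'\ge G$, Step 2 shows that $\nabla h_m$ is Lipschitz with constant $\delta(G)\le\delta(G')$. So Assumption 1 holds uniformly.

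If $N\le T\lfloor M/16\rfloor$, Steps 1 and 3 give an instance on which the output has gradient norm at least $G>\varepsilon$ with probability at least $3/4$. Therefore

$$N>T\lfloor M/16\rfloor=\Omega\big(\sqrt M\Delta\,\delta(G)/G^2\big).$$

If $T=0$, then $\sqrt M\Delta\,\delta(G)/G^2=\mathcal O(M)$, and $N\ge M-1$ gives the same conclusion. Taking the supremum over $G$ proves the first claim.

For the second claim, take $M=16$, $G=2\varepsilon$, any $T$, and $\ell=\Delta/(2AT)$. Differences of $\nabla h_m$ vanish on $\mathcal V_{G'}$ for $G'<G$, and are always at most $8000C_1G$. With tolerance constant $8000C_1$, the assumption thus holds for every profile. Step 3 forces $N>T$, and $T$ is arbitrary. □

## A.7 Proof of Theorem 5

**The variant.** Set

$$W=2^{12}s_0\Delta,\qquad\Lambda=\ln\frac{2(1+W)}\nu,\qquad Z=\sqrt{M/\Lambda},\qquad B=81\sqrt{M\Lambda}.$$

Use $s_0$ in place of every $s_j$, so (6) still holds. Remove the conditions involving $\Theta$ from the loop and from (4), and accept every epoch.

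For each pair, track the weight of its refreshes since it was created or last computed exactly. Call these refreshes a *group*. If a refresh would take the group's weight above $Z$, compute $v_i=\nabla f(x)$ exactly instead, set $a_i=x$, and start a new group.

**Sampling error.** We use Theorem 3.5 of Pinelis (1994). It states that a Hilbert-space martingale starting at zero, whose increments have norms at most constants $d_l$, satisfies

$$\mathbb P\Big(\sup_n\|Y_n\|\ge r\Big)\le2\exp\Big(-\frac{r^2}{2\sum_ld_l^2}\Big).$$

Fix $k\le W$, and consider the group that begins at the $k$-th refresh of the whole run, if there is one. List the individual clients' contributions to $\xi$ in its regular sampled refreshes, padding with zeros. Membership in this list is decided before each client is drawn, so the contributions are martingale differences.

By (1) for all clients and (6), each contribution has norm at most $9z/(128b)\le9/(128B)$. There are at most $2BZ$ of them. A partial sum therefore exceeds $1/64$ in norm with probability at most $2e^{-B/(81Z)}=2e^{-\Lambda}$. With probability at least $1-\nu$, this happens for no $k\le W$.

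**Correctness and cost.** On this event, repeat the induction of Section A.3. While (5) holds, the counters $D$ of all epochs sum to at most $\Delta$. By (8), the total weight, including the refresh about to be made, is then at most $2^{12}s_0\Delta=W$. That refresh is thus among the first $W$, so its group is covered by the event above. Its new error is at most $(\frac6{64}+\frac1{64})\lambda_i$. The other cases of the induction are unchanged.

The path has length at most $4\Delta/\varepsilon$, so each epoch terminates as in Section A.1. It ends at $i=-1$, and by (5) it multiplies the gradient norm by at most $11/16$. There are thus $\mathcal O(\log(2+G_0/\varepsilon))$ epochs, each needing $M+1$ contacts apart from its refreshes.

Sampled refreshes cost at most $(B+2)W$ contacts. Each exact refresh closes a separate collection of refreshes with weight greater than $Z$, so exact refreshes cost at most $(M+1)W/Z$. Both quantities are $\mathcal O(s_0\Delta\sqrt{M\Lambda})$. □
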